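# Exact Risk Exponents of Stealthy Attacks by a Learning Adversary on Systems with Uncertain Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary that knows a plant only approximately can listen to its sensors and correct the attack while it runs. We determine, on the logarithmic scale, how much damage such an adversary can cause before an alarm. We consider square linear Gaussian systems of uniform relative degree, with no zeros on the unit circle. The unstable zeros are simple and visible in the performance output. Their locations and input directions vary freely with an unknown parameter that has a density. Stealth is measured either by a residue energy budget $b$ or by the best detector with false alarm probability $e^{-b}$. The horizon is superlinear but subexponential in $b$.

For both criteria, the largest impact of any causal feedback policy is $e^{(\gamma+o(1))b}$ in probability. The exponent $\gamma$ is positive and finite, and it is given by convex interpolation problems at the unstable zeros. We construct an attack and a detector that attain it. For one real unstable zero $z$, $m$ channels and unit loop delay, the exponent against the best detector is $2\log z^2/[m(z^2-1-\log z^2)]$, however narrow the uncertainty is.

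## I. Introduction

Unstable zeros are a classical weakness of control systems. An adversary that knows one exactly can make the state diverge while the sensors show almost nothing [2], [3]. Real adversaries work from approximate models. A risk assessment therefore has to say how much protection their ignorance provides. Three lines of work bear on this question.

Firstly, Anand, Teixeira and Ahlén [1] assess the risk posed by an adversary with an uncertain model, using the output-to-output gain of [4]. Their model is noise-free, and the attack is fixed in advance and must return the state to zero. They bound the residue energy and solve a sampled problem by semidefinite programming. Their adversary is able to eavesdrop, but its attack does not use what it hears.

Secondly, Park et al. [5] show in a deterministic setting that eavesdropping can replace model knowledge. Their robust zero-dynamics attack uses feedback to remain stealthy on an uncertain plant. This suggests that uncertainty offers no protection.

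Thirdly, limits that hold for arbitrary detectors are known in stochastic settings. Bai, Pasqualetti and Gupta [6] treat a known plant without invariant zeros. The works [7], [8] treat adversaries that learn a plant and then overwrite both its inputs and its measurements; see also [9]. To our knowledge, no earlier result gives the least detectability of an attack on an uncertain zero over all feedback policies.

We show that such an attack has an unavoidable price per time step. As the attack grows exponentially, the adversary needs exponentially precise knowledge of the zero. It can obtain that knowledge only from noisy measurements, and this forces it to feed the noise back into the residue. Under the assumptions of Sections II and III, our contributions are the following.

1. We prove that, with high probability, every policy that makes an uncertain mode grow without a large residue obeys interpolation constraints on the correlation between residue and noise. The policy may be nonlinear, randomized and time-varying.
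2. We obtain the exact exponent of the impact under the energy criterion of [1].
3. We obtain the exact exponent against the best detector. One detector enforces it against all policies, and one policy attains it against all detectors.

Several tools are borrowed. The attack refines its estimate in the manner of Schalkwijk and Kailath [10], whose scheme was linked to feedback stabilization by Elia [11]. Our energy rate has the form of the minimal signal-to-noise ratio for stabilization [12], with the attacked zeros in the role of unstable poles. The integration by parts in the converse is the one behind the van Trees inequality [13]. The detector is of generalized likelihood ratio type [14].

Section II describes the system and the adversary, and Section III states the problem. Section IV presents the results, Section V evaluates them on examples, and Section VI concludes. The proofs are in the Appendix.

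*Notation.* We write $|\cdot|$ for Euclidean and Frobenius norms. For an integer interval $W$, $|W|$ is its length and $\|f\|_W^2=\sum_{k\in W}|f[k]|^2$. The symbol $q$ is both the forward shift and a complex variable. *Stable* means rational, proper and without poles in $|q|\ge1$, and FIR means polynomial in $q^{-1}$. The average over the unit circle is $\oint$. For $T=\sum_lT_lq^{-l}$ we put $\|T\|^2=\sum_l|T_l|^2$. Logarithms are natural. *With high probability* (w.h.p.) means with probability tending to one as the integer $b\to\infty$.

## II. Problem background

We describe the closed loop under attack in innovation form:

$$
\begin{aligned}
x[k+1]&=Ax[k]+Ba[k],\qquad x[0]=0,\\
y_p[k]&=C_px[k]+D_pa[k],\\
r[k]&=C_rx[k]+D_ra[k],\\
y_r&=r+w,\qquad y=H(q)\,y_r .
\end{aligned}\tag{1}
$$

Here $a[k]\in\mathbb R^m$ is the attack. The signals $x[k]\in\mathbb R^n$, $y_p[k]$ and $r[k]\in\mathbb R^m$ are its effects on the state, the performance output and the residue. The first three lines are the model of [1].

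The residue $y_r$ also contains i.i.d. noise $w[k]\sim\mathcal N(0,I)$. The sensor signal is $y$, and $H^{-1}$ is the operator's whitening filter. All filters start at rest. We write $G$ and $G_p$ for the transfer matrices from $a$ to $r$ and to $y_p$.

**Assumption 1.** The matrices in (1), and those of a realization of $H$, are smooth functions of a parameter $\delta$ in an open set $\Omega\subset\mathbb R^v$. The matrix $H(\infty)$ is invertible. The matrix $A$ and the state matrices of $H$ and $H^{-1}$ are Schur. The parameter $\delta$ is random, has a density, and is independent of $w$. ◁

### A. Data injection attack scenario

The adversary knows the model and the distribution of $\delta$, but not its value. It eavesdrops on the sensors.

**Definition 1 (Learning adversary).** Fix a loop delay $h\ge1$. A *policy* chooses $a[k]$ as an arbitrary measurable function of $y[0],\dots,y[k-h]$ and of private randomness $U$, independent of $(\delta,w)$. ◁

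We will take $D_r$ invertible. A strictly proper system whose first nonzero Markov parameter is invertible is brought to this form by advancing the residue. The delay $h$ then counts the steps from a measurement to the first residue sample that it can influence.

### B. Uncertain zeros

When $D_r$ is invertible, the *unstable zeros* $z_1,\dots,z_{n_0}$ are the eigenvalues of $F=A-BD_r^{-1}C_r$ outside the unit circle. Suppose they are simple. Let $p_i,l_i$ be right and left eigenvectors with $l_i^Tp_i=1$. The input and output directions are

$$v_i=-D_r^{-1}C_rp_i,\qquad u_i^T=l_i^TBD_r^{-1}.$$

Both are nonzero because $A$ is Schur. Scale $p_i$ so that one entry of $v_i$, called the marked entry, equals one. Make conjugate choices for conjugate zeros. Let $\xi_i\in\mathbb C^m$ be $v_i$ with the marked entry replaced by $z_i$. The tuple $(\xi_i)$ has $mn_0$ real coordinates, which are locally smooth in $\delta$.

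**Assumption 2.** Almost every $\delta$ is *regular*, meaning that:

- (a) $D_r$ is invertible, $F$ has no eigenvalue on the unit circle, $n_0\ge1$, and the unstable zeros are simple;
- (b) $G_p(z_i)v_i\ne0$ for every $i$;
- (c) the real coordinates of $(\xi_i)$ have linearly independent gradients at $\delta$. ◁

The regular set is open. Condition (b) says that the unstable modes cause damage. Condition (c) says that they are fully uncertain. For $m=n_0=1$ it reads $\nabla z_1\neq0$. Given (a), it also holds whenever the entries of $C_r$ are free coordinates of $\delta$ (Appendix A.1).

## III. Problem formulation

The attack takes place on $[0,N]$, where $N=N_b$ satisfies

$$N/b\to\infty,\qquad \log N=o(b).\tag{2}$$

Policies and detectors may depend on $b$.

**Definition 2 (Impact).** For an alarm time $\tau$, set to $N+1$ if there is no alarm, the impact is $X=\sum_{k<\tau}|y_p[k]|^2$. ◁

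We use two stealth criteria.

**Definition 3 (Energy criterion).** The alarm time is the first $k$ with $\|r\|_{[0,k]}^2>b$. ◁

This is the criterion of [1], with the threshold expressed in units of the noise variance.

**Definition 4 (Admissible detector).** A detector is a stopping time of $y$. It may be randomized and may depend on $\delta$. It is *admissible* if $\mathbb P(\tau\le N\mid\delta)\le e^{-b}$ when $a=0$. ◁

Unlike [1], we count the damage done before the alarm and do not require the state to return to zero. An adversary that knew $\delta$ could then make $X$ exponential in $N$, so that $b^{-1}\log X\to\infty$. Our problem is to find the largest value of $b^{-1}\log X$ that a learning adversary can reach.

## IV. Risk assessment for a learning adversary

### A. The price of growth

Let $S\subset\{1,\dots,n_0\}$ be nonempty and closed under conjugation. It represents the modes that the adversary lets grow. Let $\mathcal T_S$ be the set of series $T=\sum_{l\ge h}T_lq^{-l}$, with real $m\times m$ coefficients and $\|T\|<\infty$, such that

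$$T(z_i)=-I\quad(i\in S),\qquad u_j^TT(z_j)=0\quad(j\notin S).\tag{3}$$

Put $\varphi(s)=\frac12(s^2-1-\log s^2)$ for $s\ge1$ and $\varphi(s)=0$ for $s\le1$. With $\sigma_j$ denoting singular values, define

$$J_E(S)=\inf_{T\in\mathcal T_S}\|T\|^2,\qquad J_D(S)=\inf_{T\in\mathcal T_S}\oint\sum_{j=1}^m\varphi\big(\sigma_j(I+T)\big).\tag{4}$$

Both problems are convex. To interpret the second, recall that a Gaussian process with spectrum $\Phi$ has divergence rate

$$\mathcal D(\Phi)=\tfrac12\oint(\operatorname{tr}\Phi-m-\log\det\Phi)$$

from white noise. By monotonicity of eigenvalues, the integral in (4) is the minimum of $\mathcal D(\Phi)$ over $\Phi\succeq(I+T)(I+T)^*$. The minimum is attained by raising all eigenvalues below one to one.

With $\lambda(S)=\max_{i\in S}\log|z_i|^2$, the *risk exponents* are

$$\gamma_E(\delta)=\max_S\frac{\lambda(S)}{J_E(S)},\qquad \gamma_D(\delta)=\max_S\frac{\lambda(S)}{J_D(S)}.\tag{5}$$

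**Lemma 1.** The exponents are positive, finite and continuous on the regular set. The infima in (4) may be restricted to FIR matrices. With $M_S=\prod_{i\in S}|z_i|$,

$$J_E(S)\ge m(M_S^2-1),\qquad J_D(S)\ge m\,\varphi(M_S).$$

Both bounds are equalities if $h=1$ and $S$ contains all unstable zeros.

*Proof.* See Appendix A.2. ∎

### B. Risk assessment

**Theorem 1 (Energy criterion).** Let Assumptions 1 and 2 and condition (2) hold, and use the alarm of Definition 3.

1. For every sequence of policies and every $\epsilon>0$, w.h.p. $\log X\le(\gamma_E(\delta)+\epsilon)b$.
2. There is a sequence of policies such that, for every $\epsilon>0$, w.h.p. $\log X\ge(\gamma_E(\delta)-\epsilon)b$.

**Theorem 2 (Arbitrary detectors).** Let Assumptions 1 and 2 and condition (2) hold.

1. There is a sequence of admissible detectors such that, for every sequence of policies and every $\epsilon>0$, w.h.p. $\log X\le(\gamma_D(\delta)+\epsilon)b$. These detectors use only $y_r$, $m$, $n$, $b$ and $N$.
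2. There is a sequence of policies such that, for every sequence of admissible detectors and every $\epsilon>0$, w.h.p. $\log X\ge(\gamma_D(\delta)-\epsilon)b$.

*Proof.* See Appendix A.4 for the first parts and Appendix A.5 for the second parts. ∎

In words, at false alarm probability $\alpha=e^{-b}$ the game between adversary and operator has the value $X=\alpha^{-\gamma_D+o(1)}$. Probabilities are taken over $\delta$, the noise and all private randomness. The prior affects only the lower-order terms.

**Corollary 1.** In the setting of Theorems 1 and 2, let $h=1$. Suppose the unstable zeros consist of one real zero $z$, or of one conjugate pair $z,\bar z$. Put $M=|z|$ or $M=|z|^2$, respectively. Then

$$\gamma_E=\frac{\log|z|^2}{m(M^2-1)},\qquad\gamma_D=\frac{2\log|z|^2}{m(M^2-1-\log M^2)}.$$

*Proof.* There is only one set $S$, and Lemma 1 applies with equality. ∎

### C. What every adversary must reveal

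The amplitude of mode $i$ is $\zeta_i=l_i^Tx$. Since $x[k+1]=Fx[k]+BD_r^{-1}r[k]$, it satisfies

$$\zeta_i[k+1]=z_i\zeta_i[k]+u_i^Tr[k].\tag{6}$$

Fix constants $\kappa,L\ge1$. Let $\theta\le N+1$ be the largest integer such that $\|r\|_W^2\le\kappa(|W|+b)$ for all intervals $W\subset[0,\theta)$. A *window* is an interval in $[0,\theta)$ of length at most $Lb$.

The *release time* $t_i$ is the first $k$ with $|\zeta_i[k]|\ge4|u_i|\sqrt{\kappa b}/(|z_i|-1)$. Before $\theta$ we have $|r[k]|\le2\sqrt{\kappa b}$. Summing a geometric series in (6) therefore gives

$$|\zeta_i[k]|\asymp\sqrt b\,|z_i|^{k-t_i}\qquad(t_i\le k\le\theta).\tag{7}$$

Thus a released mode cannot be stopped without a large residue. For signals $f,g$, let $R^{fg}_l(W)$ be the sum of $f[k]g[k-l]^T$ over all $k$ with $k,k-l\in W$.

**Lemma 2.** Let Assumptions 1 and 2 and condition (2) hold. Fix a sequence of policies, $\epsilon>0$ and a lag $l_0$. Then w.h.p. every window $W$ satisfies

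$$
\begin{aligned}
&\big|R^{ww}_{l_0}-|W|\,\mathbf 1_{l_0=0}\,I\big|\le\epsilon b, &&&&\text{(C1)}\\
&\big|R^{rw}_{l_0}\big|\le\epsilon b &&\text{if } l_0<h, &&\text{(C2)}\\
&\Big|u_i^T\sum\nolimits_{l\ge0}z_i^{-l}R^{rw}_l\Big|\le\epsilon b &&\text{if } W\subset[0,t_i), &&\text{(C3)}\\
&\Big|\sum\nolimits_{l\ge0}z_i^{-l}R^{y_rw}_l\Big|\le\epsilon b &&\text{if } W\subset[t_i,t_i+Lb]. &&\text{(C4)}
\end{aligned}
$$

*Proof.* See Appendix A.3. ∎

Lemma 2 says that the regression of $r$ on $w$ approximately satisfies (3). The uncertainty enters only through (C4). The adversary cannot distinguish a noise pattern proportional to $z_i^k$ from a small change of $\xi_i$. What it observes is therefore asymptotically uncorrelated with that pattern.

### D. An optimal attack

For each $i\in S$ the adversary keeps an amplitude $g_i$ and an estimate $\hat\xi_i$. The estimate encodes a zero $\hat z_i$ and a direction $\hat v_i$. The attack is

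$$
\begin{aligned}
a[k]&=a_0[k]+\sum_{i\in S}g_i[k]\hat v_i[k],\\
g_i[k+1]&=\hat z_i[k]g_i[k],\\
\hat\xi_i[k+1]&=\hat\xi_i[k]+\upsilon_i[k]/g_i[k+1].
\end{aligned}\tag{8}
$$

The signals $a_0$ and $\upsilon_i$ are outputs of a linear filter driven by $y$ and by private noise. The scaled errors $g_i(\hat\xi_i-\xi_i)$ obey an almost linear system whose unstable poles are the attacked zeros. Appendix A.5 shows that every FIR matrix in $\mathcal T_S$ is the closed-loop map of a filter that stabilizes this system.

## V. Numerical example

Take $m=h=1$ and one real unstable zero. Corollary 1 gives the following values. The first is $e^{T_s/T_h}$ for the sampling time $T_s=0.1$ and the mid-range hydro turbine constant $T_h=5$ of [1].

| $z$ | $e^{0.02}$ | $1.5$ | $2$ | $4$ |
|---|---|---|---|---|
| $\gamma_E$ | 0.980 | 0.649 | 0.462 | 0.185 |
| $\gamma_D$ | 98.7 | 3.69 | 1.72 | 0.454 |

Slow zeros are the dangerous ones. At $z=4$ the impact is about $\alpha^{-0.45}$, whereas at $z=e^{0.02}$ uncertainty gives very little protection.

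For $m=1$ and several zeros, least squares gives $J_E(S)=\mathbf 1_S^TP^{-1}\mathbf 1_S$. Here $\mathbf 1_S$ is the indicator vector of $S$ and $P_{ij}=(z_i\bar z_j)^{1-h}/(z_i\bar z_j-1)$. For $h=1$ the ratios $\lambda(S)/J_E(S)$ are as follows.

| $(z_1,z_2)$ | $S=\{1\}$ | $S=\{2\}$ | $S=\{1,2\}$ |
|---|---|---|---|
| $(1.1,\ 2)$ | **0.511** | 0.260 | 0.361 |
| $(1.5,\ 2)$ | 0.041 | 0.029 | **0.173** |

In the first system the optimal adversary suppresses the faster mode. In the second it releases both.

## VI. Conclusion and future work

For square systems with fully uncertain simple unstable zeros, we found the exact exponent of the impact of a learning adversary under two stealth criteria. Noise and uncertainty together reduce an impact that is exponential in the horizon to a power of $1/\alpha$.

The results hold in probability. They do not determine the expected loss, which rare events can dominate. We have not treated non-square systems, zeros on the unit circle, or uncertainty that violates Assumption 2(c). Horizons exponential in $b$ also remain open. There we expect covert probing, as in [16], to change the exponent.

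## Appendix

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $b$ and are locally uniform in $\delta$.

We use the following prediction theorem [15]. Let $\Phi$ be the density of the absolutely continuous part of the spectral measure of a stationary vector process, with $\log\det\Phi$ integrable. Let $\Sigma_j$ be the error covariance of linear prediction from $j$ past samples. Then

$$\log\det\Sigma_j\to\oint\log\det\Phi.\tag{9}$$

Consequently, the covariance matrix of $k$ consecutive samples has log-determinant $k\oint\log\det\Phi+o(k)$.

### A.1. Preliminaries on the zeros

Fix a regular $\delta$. We have $Ap_i+Bv_i=z_ip_i$ and $C_rp_i+D_rv_i=0$, so $G(z_i)v_i=0$. The only poles of

$$G^{-1}=D_r^{-1}-D_r^{-1}C_r(qI-F)^{-1}BD_r^{-1}$$

in $|q|\ge1$ are simple poles at the $z_i$, with residues $v_iu_i^T$. For any stable $K$, the matrix $\tilde K=KG^{-1}-\sum_iK(z_i)v_iu_i^T/(q-z_i)$ is therefore stable. By (6),

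$$(Ka)[k]=\sum_i\zeta_i[k]K(z_i)v_i+(\tilde Kr)[k].\tag{10}$$

The last term is $O(\max_{j\le k}|r[j]|)$, uniformly over compact smooth families of stable $K$.

Take $K=G_p$. Equation (10) gives the first bound below. The second follows from (10) at $n_0$ consecutive times, using (6), Assumption 2(b) and the invertibility of a Vandermonde matrix:

$$
\begin{aligned}
|y_p[k]|&\le C\Big(\max_i|\zeta_i[k]|+\max_{j\le k}|r[j]|\Big),\\
\max_i|\zeta_i[k]|&\le C\max_{j<k+n_0}\big(|y_p[j]|+|r[j]|\big).
\end{aligned}\tag{11}
$$

For $e\in\mathbb C^m$, let $e^z$ be the entry marked for mode $i$, and let $e^v$ be $e$ with that entry set to zero. Since $G(q)v_i=(z_i-q)C_r(qI-A)^{-1}p_i$, the formula

$$G_i(q)e=G(q)\Big(e^v+\frac{v_ie^z}{q-z_i}\Big)=G(q)e^v-C_r(qI-A)^{-1}p_ie^z\tag{12}$$

defines a stable matrix $G_i$. At the zero, $G_i(z_i)e=G(z_i)e^v+G'(z_i)v_ie^z$.

The matrix $G_i(z_i)$ is invertible. Indeed, expanding $G^{-1}G=I$ at $z_i$ gives $u_i^TG(z_i)=0$ and $v_iu_i^TG'(z_i)+VG(z_i)=I$ for some matrix $V$. Hence $u_i^TG'(z_i)v_i=1$ and $\ker G(z_i)=\operatorname{span}v_i$. If $G_i(z_i)e=0$, multiplying by $u_i^T$ gives $e^z=0$, and then $e^v=0$.

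Differentiating $G(z_i)v_i=0$ with respect to $\delta$ gives

$$\dot G(z_i)v_i=-G_i(z_i)\dot\xi_i.\tag{13}$$

If only $C_r$ varies, the left side is $\dot C_rp_i$. The $p_i$ are linearly independent, so freeness of $C_r$ implies Assumption 2(c).

### A.2. Proof of Lemma 1

By polynomial interpolation, the constraint map in (3) has a right inverse with values in FIR matrices, locally continuous in $\delta$. Both objectives in (4) are coercive and Lipschitz on $\|\cdot\|$-bounded sets. Truncating a feasible $T$ and correcting it with this right inverse shows that FIR matrices suffice. The same correction makes $T$ feasible at a nearby parameter. Hence $J_E$ and $J_D$ are finite and continuous.

The function $\det(I+T)$ equals one at infinity and vanishes to order at least $m$ at each $z_i$, $i\in S$. Jensen's inequality for Hardy-class functions gives

$$\oint\sum_j\log\sigma_j(I+T)\ge m\log M_S.$$

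Also $\|T\|^2=\oint\sum_j(\sigma_j(I+T)^2-1)$, because $T$ is strictly causal. The functions $t\mapsto e^{2t}-1$ and $t\mapsto\varphi(e^t)$ are convex and nondecreasing. This gives both lower bounds, which are positive.

If $h=1$ and $S$ contains all unstable zeros, take

$$I+T=\prod_i\frac{q-z_i}{q-1/\bar z_i}\,I.$$

This choice is feasible, and all its singular values on the unit circle equal $M_S$. ∎

### A.3. Proof of Lemma 2

A chi-square tail bound and a union bound show that w.h.p.

$$\|w\|_W^2\le C(|W|+\log N)\quad\text{for all intervals }W\subset[0,N],\tag{14}$$

where $C$ depends only on $m$. The pathwise estimates below are made on this event.

*Step 1 (Constraints C1–C3).* Suppose $\beta[k]$ is a function of $\delta$, $U$ and $w[0],\dots,w[k-1]$. The exponential martingale inequality gives

$$\mathbb P\Big(\Big|\sum_{k\in W}\beta[k]^Tw[k]\Big|>\epsilon b,\ \|\beta\|_W^2\le Cb\ \Big|\ \delta\Big)\le2e^{-\epsilon^2b/(2C)}.\tag{15}$$

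By (2), this survives a union bound over all intervals. Applied entrywise, it proves (C1) for $l_0\ne0$. It also proves (C2), since for $l_0<h$ the sample $r[k+l_0]$ depends only on noise before time $k$. For $l_0=0$, (C1) is a chi-square bound.

For (C3), drop the index $i$. Write $W=[k_1,k_2)$ and $s[k]=\sum_{j=k_1}^kz^{j-k}w[j]$. Summation by parts with (6) gives

$$u^T\sum_{l\ge0}z^{-l}R^{rw}_l=\sum_{k\in W}u^Tr[k]s[k]^T=\zeta[k_2]s[k_2-1]^T-z\sum_{k\in W}\zeta[k]w[k]^T.$$

Since $k_2\le t_i$, we have $\zeta[k_2]=O(\sqrt b)$. The first term is thus $O(\sqrt{b\log N})=o(b)$. Running (6) backwards gives $\|\zeta\|_W^2\le C(|\zeta[k_2]|^2+\|r\|_W^2)=O(b)$. So (15) bounds the second term. Dominated convergence removes the conditioning on $\delta$.

*Step 2 (Localization for C4).* Fix a regular $\delta^\circ$ and a mode $i$, and write $z=z_i$, $\zeta=\zeta_i$. By Assumption 2(c), there are smooth coordinates $(t,\eta)$ centered at $\delta^\circ$ with two properties:

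- $t$ lists the real coordinates of $\xi_i-\xi_i(\delta^\circ)$;
- $\eta$ determines every $\xi_j$ with $z_j\notin\{z,\bar z\}$.

On a small cube of half-width $\varrho$, use the auxiliary prior in which $\eta$ is uniform and $t$ is independent of it, with density $f(t)\propto\prod_j\cos^4(\pi t^{(j)}/2\varrho)$. Both $f$ and $\nabla f$ vanish on the boundary. Moreover, $|\nabla\log f|^2$ and $|\nabla^2\log f|$ have finite means.

We will show that, under this prior, (C4) holds w.h.p. with $\epsilon=C\varrho$, where $C$ does not depend on $\varrho$. This suffices. The conditional probability of failure given $\delta$ does not depend on the prior, and it then tends to zero in Lebesgue measure on the cube. For given $\epsilon$, countably many small enough neighborhoods cover the regular set. Since the true prior has a density, (C4) follows.

*Step 3 (The score).* Let $\mathcal F_k=\sigma(U,\eta,y[0],\dots,y[k])$. For a trial value $t'$, with $\eta$ fixed, the reconstructed noise

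$$w_{t'}=H_{t'}^{-1}y-G_{t'}a$$

is adapted to $\mathcal F_k$. It equals $w$ at the true value $t$. The posterior density of $t$ given $\mathcal F_k$ is proportional to

$$\pi_k(t')=f(t')\,|\det H_{t'}(\infty)|^{-k-1}\exp\big(-\tfrac12\|w_{t'}\|^2_{[0,k]}\big).$$

Let $\partial$ denote differentiation in $t'$ with the data fixed. Define

$$\mathcal S_k=\nabla\log\pi_k(t),\qquad \rho_k^2=N^2+\sum_{j\le k}\max_{t'}\big(|\partial w_{t'}[j]|^2+|\partial^2w_{t'}[j]|^2\big).$$

The variable $\rho_k$ is $\mathcal F_k$-measurable. By Cauchy–Schwarz, $\mathcal S_k/\rho_k$ is square integrable, and on every path

$$|\partial\mathcal S_k|\le\rho_k^2Z,\qquad Z=C+|\nabla^2\log f(t)|+\|w\|_{[0,N]}/N.\tag{16}$$

The mean of $Z$ is bounded in $b$. Integration by parts against $\pi_{k'}$ gives

$$\mathbb E[\mathcal S_k\mathcal S_{k'}^T\mid\mathcal F_{k'}]=-\mathbb E[\partial\mathcal S_k\mid\mathcal F_{k'}]\qquad(k\le k').\tag{17}$$

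*Step 4 (Size of the derivatives).* For $j<\theta$, the samples $r[j]$, $y_r[j]$ and $y[j]$ are $O(\sqrt b)$. Apply (10), at the true parameter, to the first two derivatives of $G_{t'}$. Every mode $i'$ other than $z,\bar z$ drops out, because $G_{t'}(z_{i'})v_{i'}=0$ for all $t'$. Thus

$$|\partial w_{t'}[j]|+|\partial^2w_{t'}[j]|\le C(|\zeta[j]|+\sqrt b).$$

Let $\mathcal H$ be the matrix of the map $\dot t\mapsto\dot G(z)v_i$ at $\delta^\circ$. By (13), this map is a real-linear isomorphism onto $\mathbb R^m$ if $z$ is real, and onto $\mathbb C^m$ otherwise. So there is a complex matrix $\Gamma$ with $\mathcal H\Gamma=I$ and, for nonreal $z$, $\bar{\mathcal H}\Gamma=0$. Then (10) gives, uniformly in $t'$,

$$-\partial w_{t'}[j]\,\Gamma=\zeta[j]I+O\big(\varrho|\zeta[j]|+\sqrt b\big)\qquad(j<\theta).\tag{18}$$

Evaluating at $t'=0$, define the adapted signals

$$\hat\zeta[k]=-\tfrac1m\operatorname{tr}(\partial w_0[k]\,\Gamma),\qquad\hat y=H_0^{-1}y.$$

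Let $k_*$ be the first $k$ with $\rho_k\ge N^3$. For $k<\theta$, the bounds above and (7) give $\rho_k\le C(N+|\zeta[k]|)$. Also $|\hat\zeta[k]|\le C\rho_k$. For small $\varrho$ and large $b$, it follows that $t_i\le k_*\le t_i+C\log N$, unless $\theta$ comes first. It also follows that

$$\hat\zeta[k]=(1+O(\varrho))\zeta[k],\qquad\rho_k\asymp|\zeta[k]|\ge N^3/C\qquad(k_*\le k<\theta).\tag{19}$$

*Step 5 (A second moment bound).* Fix $\mu>1$ with $\mu<|z|$ on the cube. Let $\mathcal K$ be the set of $k\le N$ in $[k_*,k_*+Lb]$ for which

$$\rho_k\le C_1|\hat\zeta[k]|,\qquad\|\hat y\|^2_{[k_*,k]}\le C_1b,\qquad\rho_j\le C_1\mu^{j-k}\rho_k\ \ (k_*\le j\le k).$$

The event $\{k\in\mathcal K\}$ belongs to $\mathcal F_k$. By (7) and (19), we can fix $C_1$ so that, on the event (14), $\mathcal K$ contains every $k<\theta$ in $[k_*,k_*+Lb]$. Put

$$Y_\ell=\sum_{k\in\mathcal K,\ k<k_*+\ell}\hat y[k]\,\mathcal S_k^T\Gamma/\hat\zeta[k].$$

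Expand $|Y_\ell|^2$. In the term indexed by $k\le k'$, all factors other than the two scores are $\mathcal F_{k'}$-measurable. So (17) and (16) give

$$\mathbb E|Y_\ell|^2\le C\,\mathbb E\Big[Z\sum_{k\le k'\text{ in }\mathcal K}|\hat y[k]|\,|\hat y[k']|\,\frac{\rho_k}{\rho_{k'}}\Big]\le C\,b\,\mathbb EZ.$$

By Chebyshev's inequality, w.h.p. $|Y_\ell|\le\varrho b$ simultaneously for the $O(\sqrt b)$ multiples $\ell\le Lb$ of $\lceil\sqrt b\rceil$.

*Step 6 (Conclusion).* Put $s_0[k]=\sum_{j\le k}z^{j-k}w[j]$ and $s_+[k]=\sum_{j\le k}|z|^{j-k}|w[j]|$. Running (6) backwards gives $\zeta[j]=z^{j-k}\zeta[k]+O(\sqrt b)$ for $j\le k<\theta$. Insert this and (18) into

$$\mathcal S_k=\nabla\log f(t)+O(N)-\sum_{j\le k}(\partial w_t[j])^Tw[j].$$

W.h.p. $|\nabla\log f(t)|\le N$, and the errors of size $O(\sqrt b)$ contribute $O(N^2)$ in total. Hence, by (19),

$$\Gamma^T\mathcal S_k/\hat\zeta[k]=s_0[k]+O(\varrho\,s_+[k]+1/N)\qquad(k_*\le k<\theta).$$

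On every window we have

$$\|y_r\|_W^2\le Cb,\qquad\|\hat y-y_r\|_W^2\le C\varrho^2b,\qquad\|s_+\|_W^2\le C(|W|+\log N).$$

By Cauchy–Schwarz, whenever $\ell\le Lb$ and $k_*+\ell\le\theta$,

$$Y_\ell=\sum_{k_*\le k<k_*+\ell}y_r[k]s_0[k]^T+O(\varrho b).$$

The same bounds show that a window of length $o(b)$ contributes $o(b)$ to such a sum. This covers the gaps between the multiples of $\lceil\sqrt b\rceil$, and the stretch from $t_i$ to $k_*$. So $\sum_{k\in W}y_r[k]s_0[k]^T=O(\varrho b)$ for all windows in (C4).

Finally, deleting from $s_0$ the terms before the start of $W$ changes the sum by $O(\sqrt{b\log N})$. What remains is the sum in (C4). ∎

### A.4. Proof of the upper bounds in Theorems 1 and 2

*Step 1 (The detector).* List as $\Xi_1=I/2,\Xi_2,\dots$ all $m\times m$ FIR matrices with rational coefficients and invertible $\Xi_j(\infty)$. For an interval $W$ put

$$\Lambda_j(W)=|W|\log|\det\Xi_j(\infty)|+\tfrac12\|y_r\|_W^2-\tfrac12\|\Xi_j(\mathbf 1_Wy_r)\|_W^2.$$

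This is the log-likelihood ratio of an autoregressive model on $W$ against white noise.

A *pattern* consists of at most $n$ disjoint intervals in $[0,N]$, each with an index $j\le b$. Its score is the sum of the corresponding $\Lambda_j(W)$. The number $\mathcal N$ of patterns satisfies $\log\mathcal N=o(b)$. The detector raises an alarm at the first $k$ for which some pattern in $[0,k]$ scores at least $b+\log\mathcal N$.

When $a=0$, the exponential of each score has mean one. Markov's inequality and a union bound show that the detector is admissible.

The tests with $\Xi_1$ ensure $\|y_r\|_W^2\le C(|W|+b)$ before the alarm. On the event (14), this gives $\tau\le\theta$ for a $\kappa$ depending only on $m$. Under the energy criterion, $\tau\le\theta$ holds with $\kappa=1$.

*Step 2 (Phases).* Let $\mathcal E_b$ be the event on which (14) and the conclusions of Lemma 2 hold. Here we let $\epsilon\to0$, $L\to\infty$ and the range of lags grow, all slowly enough that $\mathbb P(\mathcal E_b)\to1$.

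Fix a regular $\delta$. Let $\gamma_*$ be the relevant exponent, and let $\gamma>\gamma'>\gamma_*$. We show that for large $b$ no path in $\mathcal E_b$ with this $\delta$ has $\log X\ge\gamma b$. Dominated convergence over $\delta$ then proves the claim.

Suppose such paths exist for infinitely many $b$. By (11) and (2), there is a first time $k_1<\tau$ with $\max_i\log|\zeta_i[k_1]|^2\ge\gamma'b$. Put $k_0=\min_it_i$. By (7), $k_1-k_0=O(b)$.

The release times cut $[k_0,k_1)$ into at most $n$ windows $W_j$. On each of them the set $S_j$ of released modes is constant, nonempty and closed under conjugation. Pass to a subsequence along which these sets are fixed and $|W_j|/b\to\beta_j$. By (7),

$$\gamma'\le\sum_j\beta_j\lambda(S_j).\tag{20}$$

*Step 3 (A stationary limit).* Take $j$ with $\beta_j>0$. The correlations of $(r,w)$ on $W_j$, divided by $|W_j|$, form a positive semidefinite sequence. They are bounded uniformly in $b$ and in the lag. Along a further subsequence they converge, at every lag, to the covariances of a stationary pair $(\mathsf r,\mathsf w)$.

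By (C1), $\mathsf w$ is white with covariance $I$. Put $T_l=\mathbb E\,\mathsf r[k]\mathsf w[k-l]^T$. Orthogonal projection gives $\|T\|<\infty$ and

$$\mathsf r=T\mathsf w+\mathsf r^\perp,$$

where $\mathsf r^\perp$ is uncorrelated with $\mathsf w$ at all lags. By (C2), $T_l=0$ for $l<h$. Since $|z_i|>1$, dominated convergence turns (C3) and (C4) into (3). Hence $T\in\mathcal T_{S_j}$.

*Step 4 (Energy criterion).* We have $\mathbb E|\mathsf r|^2\ge\|T\|^2\ge J_E(S_j)$. The energy before the alarm is at most $b$, so (5) and (20) give

$$1\ge\sum_j\beta_jJ_E(S_j)\ge\gamma'/\gamma_E>1.$$

This is a contradiction.

*Step 5 (Detector).* The absolutely continuous spectral density of $\mathsf y=\mathsf r+\mathsf w$ satisfies $\Phi\succeq(I+T)(I+T)^*$. Hence $\mathcal D(\Phi)\ge J_D(S_j)$.

Extending the last norm in $\Lambda_i(W_j)$ to all times can only increase it, and turns it into a finite linear combination of correlations. For every fixed $i$, therefore,

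$$\liminf\frac{\Lambda_i(W_j)}{|W_j|}\ge\log|\det\Xi_i(\infty)|+\tfrac12\mathbb E|\mathsf y|^2-\tfrac12\mathbb E|\Xi_i\mathsf y|^2.$$

Let $\Xi_i$ approximate a normalized prediction-error filter of $\mathsf y$ of high order. By (9), the right side comes arbitrarily close to

$$\tfrac12\Big(\mathbb E|\mathsf y|^2-m-\oint\log\det\Phi\Big)\ge\mathcal D(\Phi).$$

By (5) and (20), $\sum_j\beta_jJ_D(S_j)\ge\gamma'/\gamma_D>1$. For large $b$, some pattern on the windows with $\beta_j>0$ thus triggers the alarm before $k_1$. This contradicts $k_1<\tau$. ∎

### A.5. Proof of the lower bounds in Theorems 1 and 2

Fix a regular $\delta^\circ$ and a positive $\gamma$ below the relevant exponent at $\delta^\circ$. Steps 1–6 construct a policy that achieves $\log X\ge\gamma b$ w.h.p. for every $\delta$ in a neighborhood of $\delta^\circ$. Step 7 combines these local policies.

By Lemma 1, we can choose $S$, an FIR matrix $T\in\mathcal T_S$ at $\delta^\circ$, and $\beta>0$, such that $\beta\lambda(S)>\gamma$ and

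$$\beta\|T\|^2<1\ \ \text{(Theorem 1)},\qquad\beta\mathcal D(\Phi^\circ)<1\ \ \text{(Theorem 2)}.\tag{21}$$

Here $\Phi^\circ$ is $(I+T)(I+T)^*$ with its eigenvalues below one raised to one. The attack runs until $k_2=\lfloor\beta b\rfloor$, which is less than $N$ for large $b$.

*Step 1 (Error system).* For the attack (8), put $e_i=g_i(\hat\xi_i-\xi_i)$ and $\tilde x=x-\sum_{i\in S}g_ip_i$, using the true parameter. Then $g_i\hat v_i=g_iv_i+e_i^v$ and $g_i[k+1]=z_ig_i[k]+e_i^z[k]$. Substitution gives the exact equations

$$
\begin{aligned}
e_i[k+1]&=\hat z_i[k]e_i[k]+\upsilon_i[k],\qquad\hat z_i=z_i+e_i^z/g_i,\\
\tilde x[k+1]&=A\tilde x[k]+Ba_0[k]+\textstyle\sum_{i\in S}(Be_i^v[k]-p_ie_i^z[k]),\\
r[k]&=C_r\tilde x[k]+D_r\big(a_0[k]+\textstyle\sum_{i\in S}e_i^v[k]\big).
\end{aligned}\tag{22}
$$

By (12), the transfer matrix from $e_i$ to $r$ is $G_i$.

*Step 2 (Feedback design).* In this step everything is evaluated at $\delta^\circ$. Put $p(q)=\prod_{i\in S}(1-z_iq^{-1})$. By (3), $R=(I+T)/p$ is FIR with $R(\infty)=I$.

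Also by (3), the only poles of $G^{-1}T/p$ in $|q|\ge1$ are the $z_i$ with $i\in S$. Each has order at most two, and the coefficient of order two is $v_i$ times a row vector. We can therefore solve

$$Q_0+\sum_{i\in S}\Big(\frac{Q_i^v}{q-z_i}+\frac{v_iQ_i^z}{(q-z_i)^2}\Big)=\frac{G^{-1}T}{p}$$

with stable matrices $Q_0,Q_i$ that are $O(q^{-h})$ at infinity. Here $Q_i^z$ is the marked row of $Q_i$, and $Q_i^v$ is $Q_i$ with that row set to zero.

Indeed, $v_i$ and the vectors with zero marked entry span $\mathbb C^m$. So we can match the principal part at $z_i$ by choosing the value and derivative at $z_i$ of an FIR matrix $Q_i$. The equation then defines $Q_0$. Conjugate choices make $Q_0$ and the attack real.

Multiplying by $G$ gives

$$GQ_0+\sum_{i\in S}\frac{G_iQ_i}{q-z_i}=R-\frac Ip.\tag{23}$$

Taking residues gives $p'(z_i)G_i(z_i)Q_i(z_i)=-I$. The matrices are square, so also $p'(z_i)Q_i(z_i)G_i(z_i)=-I$.

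Let $G^\circ,H^\circ$ be the transfer matrices at $\delta^\circ$. With private signals $\omega,\chi$, the adversary uses

$$R\nu=(H^\circ)^{-1}y+\omega,\qquad a_0=Q_0\nu+\chi,\qquad\upsilon_i=Q_i\nu.\tag{24}$$

This respects the delay $h$. The *linear loop* consists of (22), with $\hat z_i$ replaced by $z_i$, together with (24) and $y=H(r+w)$.

*Step 3 (Stability of the linear loop).* At $\delta^\circ$, take any initial state and no inputs. The transforms satisfy

$$(q-z_i)e_i=Q_i\nu+f_i,\qquad R\nu=GQ_0\nu+\sum_iG_ie_i+f_0,$$

where $f_0,f_i$ are rational and have no finite poles in $|q|\ge1$. By (23),

$$\nu=p\Big(f_0+\sum_i\frac{G_if_i}{q-z_i}\Big).$$

This has no such poles either, and $\nu(z_i)=p'(z_i)G_i(z_i)f_i(z_i)$. Hence $Q_i\nu+f_i$ vanishes at $z_i$. So $\nu$ and all $e_i$ decay. The remaining states are stable filters of these signals, and the loop is internally stable.

By (23), at $\delta^\circ$ the loop gives

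$$y_r=(I+T)(w+G\chi)+T\omega.\tag{25}$$

For $\delta$ near $\delta^\circ$, with the same filter (24), the loop remains stable and its transfer matrices are continuous in $\delta$. Let $T_\delta$ be its strictly causal map from $w$ to $r$.

For Theorem 1 take $\omega=\chi=0$. For Theorem 2 take

$$\chi=\Psi w'',\qquad\omega=\varepsilon w'-G^\circ\chi,$$

where $w',w''$ are private standard white Gaussian noises, $\varepsilon>0$, and $\Psi$ is a real FIR matrix. By (25), the spectrum of $y_r$ at $\delta^\circ$ is

$$(I+T)(I+T)^*+\varepsilon^2TT^*+G\Psi\Psi^*G^*.$$

The matrix $G^{-1}[\Phi^\circ-(I+T)(I+T)^*]G^{-*}$ is continuous and positive semidefinite on the unit circle. Let $\Psi$ be a delayed trigonometric approximation of its square root, and take $\varepsilon$ small. The spectrum is then uniformly close to $\Phi^\circ\succeq I$. By (21), the spectrum $\Phi_\delta$ of $y_r$ in the linear loop satisfies $\beta\mathcal D(\Phi_\delta)<1$ near $\delta^\circ$.

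*Step 4 (Start-up and the nonlinear term).* Every policy begins with the same experiment, which is used in Step 7. The adversary listens for $\lceil\sqrt b\rceil$ steps. It then applies an impulse of size $b^{1/8}$ to each channel in turn, waiting $\lceil\sqrt b\rceil$ steps after each.

Next it starts (8) with $\hat\xi_i=\xi_i(\delta^\circ)$ and $g_i=b^{1/4}z_i(\delta^\circ)^{-k_r}$. It runs $k_r$ steps with $a_0=\upsilon_i=0$, where $k_r$ is a constant. At the resulting time $k_1=O(\sqrt b)$ we have $g_i=b^{1/4}$, and (24) is switched on from rest. If some $g_i$ ever vanishes, the attack is abandoned.

W.h.p. all noise samples up to time $k_2$ have norm at most $\log b$. Fix $\mu>1$ below all $|z_i(\delta^\circ)|$. By (22), the loop state $\mathbf x$ at time $k_1$ satisfies

$$|\mathbf x[k_1]|\le C\big(\mu^{-k_r}+|\delta-\delta^\circ|+o(1)\big)b^{1/4}\le\varepsilon_1b^{1/4}.$$

Here $\varepsilon_1$ can be made as small as we wish, by taking $k_r$ large and the neighborhood small.

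Choose a norm in which the linear loop at $\delta^\circ$ is a strict contraction. As long as all $|\hat z_i-z_i|$ are below a small constant, the actual update is also a strict contraction, and $|\hat z_i|\ge\mu$. For small $\varepsilon_1$, induction therefore gives, for $k_1\le k\le k_2$,

$$|\mathbf x[k]|\le C\varepsilon_1b^{1/4},\qquad|g_i[k]|\ge b^{1/4}\mu^{k-k_1},\qquad|\hat z_i[k]-z_i|\le C\varepsilon_1\mu^{k_1-k}.\tag{26}$$

The last bound is summable, so $|g_i[k]|\asymp b^{1/4}|z_i|^{k-k_1}$. Also $\zeta_i=g_i+l_i^T\tilde x$ and $r[k]=O(b^{1/4})$. Since $\beta\lambda(S)>\gamma$ near $\delta^\circ$, (11) shows that w.h.p.

$$\log\|y_p\|^2_{[0,k_2]}\ge\gamma b.$$

It remains to prove that $\tau>k_2$ w.h.p.

Let $y_r^{\rm lin}$ be the output of the linear loop, started at rest at time zero and driven by the same noises. Put $d=y_r-y_r^{\rm lin}$. Before $k_1$, the energy of $d$ is $O(\sqrt b\log^2b)$. After $k_1$, $d$ is the response of the stable loop to an initial state $O(b^{1/4})$ and to the inputs $(\hat z_i-z_i)e_i$. By (26), these inputs are $O(b^{1/4}\mu^{k_1-k})$. Hence w.h.p.

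$$\|d\|^2_{[0,k_2]}\le b^{2/3}.\tag{27}$$

*Step 5 (Energy criterion).* Here $r=T_\delta w+d$. By (27) and the law of large numbers, $b^{-1}\|r\|^2_{[0,k_2]}\to\beta\|T_\delta\|^2$ in probability. By (21), the limit is below one near $\delta^\circ$.

*Step 6 (Arbitrary detectors).* Put $\Pi=(H^\circ)^{-1}H$. For some stable $\Psi_\delta$,

$$y_r^{\rm lin}=\mathcal L(w,w',w''):=(I+T_\delta)w+\varepsilon T_\delta\Pi^{-1}w'+\Psi_\delta w''.$$

The map $\mathcal L$ has the stable causal right inverse $f\mapsto(f,-\Pi f/\varepsilon,0)$. So the covariance $\Sigma$ of $y_r^{\rm lin}$ on $[0,k_2]$ has eigenvalues in $[1/C,C]$. It differs from the stationary covariance by $O(1)$ in trace norm.

Consider the log-likelihood ratio of $\mathcal N(0,\Sigma)$ against white noise, evaluated at $y_r^{\rm lin}$. By (9), its mean is $k_2\mathcal D(\Phi_\delta)+o(b)$. Up to a constant, it is a sum of $O(b)$ independent squared Gaussians with bounded weights. Fix $c_1$ with $\beta\mathcal D(\Phi_\delta)<c_1<1$. By Bernstein's inequality, it exceeds $c_1b$ with probability at most $e^{-c_2b}$, for some $c_2>0$ and all large $b$. Any admissible detector fed with $Hy_r^{\rm lin}$ therefore raises an alarm by time $k_2$ with probability

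$$P_{\rm lin}\le e^{c_1b}e^{-b}+e^{-c_2b}.$$

We now pass to the actual residue, which is

$$y_r=\mathcal L\big(w+d,\ w'-\Pi d/\varepsilon,\ w''\big).$$

Given $w''$, the shift $\psi=(d,-\Pi d/\varepsilon)$ is predictable for $\mathbf w=(w,w')$. Stop it just before its energy would exceed $V=Cb^{2/3}$. By (27), w.h.p. this changes nothing up to time $k_2$.

Under the density $\mathcal Z=\exp(-\sum_k\psi[k]^T\mathbf w[k]-\frac12\|\psi\|^2)$, the shifted noise is again standard white noise. Moreover $\mathbb E\mathcal Z^{-1}\le e^V$. Cauchy–Schwarz gives

$$\mathbb P(\tau\le k_2\mid\delta)\le(e^VP_{\rm lin})^{1/2}+o(1)\to0,$$

uniformly over admissible detectors.

*Step 7 (Choosing the neighborhood).* Fix $\epsilon>0$. Take a compact set of regular parameters with probability at least $1-\epsilon$. By Steps 1–6 and the continuity of the exponent, it is covered by finitely many compact sets $O_j$ of regular parameters. Each has a policy that comes within $\epsilon$ of the exponent at all its points.

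Let $\mathcal M(\delta)$ list the first $n'$ stationary autocovariances of $Hw$ and the first $n'$ Markov parameters of $HG$. It is continuous in $\delta$, and the experiment in Step 4 estimates it consistently. The adversary continues with the policy $j$ for which $\mathcal M(O_j)$ is nearest to the estimate. For $\delta$ in the compact set, w.h.p. the chosen $j$ satisfies $\mathcal M(\delta)=\mathcal M(\delta')$ for some $\delta'\in O_j$.

For $n'$ large in terms of the system orders, $\mathcal M$ determines $HH^*$ and $HG$. By uniqueness of the minimum-phase spectral factor, it determines $(H,G)$ up to a change $(HO,O^TG)$ with $O$ constant and orthogonal. The parameters $\delta$ and $\delta'$ thus have the same exponents. Under any policy, they also give the same law of $(a,y,|r|,(\zeta_i))$.

The conclusions on $\tau$ and on the growth of $\zeta_i$ therefore transfer from $\delta'$ to $\delta$. Applying (11) at $\delta$ gives the required impact. Since there are finitely many $j$, the combined policy comes within $\epsilon$ of the exponent with probability at least $1-\epsilon-o(1)$, uniformly over admissible detectors. Letting $\epsilon\to0$ sufficiently slowly with $b$ completes the proof. ∎
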